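# A short proof of the bias and variance expansions for cross-validation and repeated learning-testing with smooth losses

Claude

*Autonomous unpublished manuscript*

## Summary

Burman (1989) stated expansions for the biases and variances of cross-validation and repeated learning-testing, with proofs in outline. A short complete proof of his Theorems 6·1 and 6·2 is given here, after amending one coefficient and the formula for one constant. We assume that the loss has a two-term von Mises expansion with remainder small in mean square, and that learning sets contain a proportion of the data bounded away from zero. For ordinary cross-validation the prediction error must also have such an expansion about the empirical distribution. For the biases of the corrected estimates we assume an expansion of the mean optimism, which a third derivative with small remainder supplies. The error terms are uniform in the number of folds.

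*Some key words:* Bias correction; Optimism; Repeated learning-testing method; v-fold cross-validation; von Mises expansion.

## 1. Introduction

Cross-validation with few folds is cheap but biased. Burman (1989) proposed a correction and compared the resulting estimates through their biases and variances, in his Theorems 6·1 and 6·2. To find the variance he splits the error into three terms and lists, without derivation, their six second moments. Two of the cross moments depend on the number of folds, and the dependence disappears only when they are added.

Several authors have returned to these questions. Fushiki (2011) studied related corrections, and Nadeau & Bengio (2003) the variance under repeated splitting. Arlot & Lerasle (2016) found exact variances for least-squares density estimation. O'Connell & Speiser (2026) expressed the variance of the uncorrected estimate, for learning sets of a common size, as a series based on the decomposition of Hoeffding (1948). Their second-order formulae follow on assuming that the later terms of the series are negligible.

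Our starting point is an identity for the error of the corrected estimate, given for equal folds by Aghbalou, Portier & Sabourin (2023, eqn 5.2) and used by them for concentration bounds. Its expectation is the bias; a special case is Proposition 1 of Arlot (2017). The step that we have not met elsewhere is to multiply the same identity by the linear part of the error before taking expectations. This gives all the cross moments at once and exactly, and the troublesome terms cancel without being evaluated. Only the variance of one degenerate quadratic form is then left to compute. No orthogonal series is needed, and one argument covers all the designs, including folds whose sizes differ by one.

Two formulae of the source cannot be proved as printed. The coefficient $t(t-1)^{-1}(v-1)^{-1}$ in Theorem 6·2(d) should be $1+t^{-1}(v-1)^{-1}$, and the relation displayed to define $c_1$ does not in general give the constant in Theorem 6·1. We prove both theorems with these amendments, under conditions which make Burman's informal smoothness assumption precise. His Theorem 6·4, on the variances of the other uncorrected estimates, is not considered.

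The estimates and conditions are set out in § 2 and the identity in § 3. Section 4 has examples and § 5 the conclusions. The theorems are stated in § 6, with Burman's numbering, and proved in the Appendix.

## 2. The estimates and the conditions

### 2·1. *General description*

Let $Z,Z',Z_1,\ldots,Z_n$ be independent with distribution $F$, the data being $Z_1,\ldots,Z_n$. For $S\subseteq N=\{1,\ldots,n\}$, let $F_S$ be the empirical distribution of $(Z_i)_{i\in S}$ and put $D_S=F_S-F$. We write $F_k$ and $D_k$ when $S=\{1,\ldots,k\}$. Further, $Hf$ means $\int f\,dH$, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

Let $T(z,G)$ be the loss at $z$ of the rule fitted to $G$, and write $T(G)=T(\cdot,G)$. The prediction error is $\rho(G)=FT(G)$, and the quantity to be estimated is $s_n=\rho(F_n)$.

A design consists of test sets $A_\alpha$ of sizes $m_\alpha$, learning sets $B_\alpha=N\setminus A_\alpha$ of sizes $n_\alpha$, and weights $p_\alpha\geq0$ with sum one. It is chosen independently of the data. The uncorrected and corrected estimates are

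$$
\hat s=\sum p_\alpha F_{A_\alpha}T(F_{B_\alpha}),\qquad 
\hat s^*=\hat s+F_nT(F_n)-\sum p_\alpha F_nT(F_{B_\alpha}).
$$

### 2·2. *The three designs*

In v-fold cross-validation, $2\leq v\leq n$, the $A_\alpha$ form a uniformly random partition into $v$ groups whose sizes differ by at most one, and $p_\alpha=m_\alpha/n$. The estimates are called $\mathrm{CV}_{nv}$ and $\mathrm{CV}^*_{nv}$, and $\mathrm{CV}_{nn}$ is ordinary cross-validation.

Repeated v-fold cross-validation uses $t\geq1$ independent partitions of this kind, with $p_\alpha=m_\alpha/(nt)$. The corrected estimate is $\mathrm{RCV}^*_{nvt}$.

Repeated learning-testing uses $v\geq1$ independent uniformly random test sets of size $m_0=n-n_0$, with $p_\alpha=1/v$. The estimates are $\mathrm{LT}_{nv}$ and $\mathrm{LT}^*_{nv}$.

We assume throughout that $n_\alpha\geq\delta n$ for a fixed $\delta>0$. For the first two designs this is automatic with $\delta=\frac13$. Put

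$$
\kappa=\sum p_\alpha m_\alpha/n_\alpha=n\sum p_\alpha(n_\alpha^{-1}-n^{-1}).
$$

For learning-testing, $\kappa=m_0/n_0$. For the other two designs

$$
\kappa=(v-1)^{-1}+O(v/n^2), \tag{2·1}
$$

with no error when $v$ divides $n$. To see this, expand $m_\alpha^2/(n-m_\alpha)$ about $m_\alpha=n/v$: the linear terms sum to zero and the second derivative is $O(n^{-1})$.

### 2·3. *Smoothness conditions*

Burman assumes two von Mises derivatives and leaves the control of remainders unspecified. Some control is necessary, as Example 3 shows. We require the remainder to be of smaller order than the last term retained, both out of sample and in sample. Let $T_0=T(F)$, absorb factorials into the derivatives, and write

$$
T(z,F_k)=T_0(z)+\int T_1(z_1,z)\,dD_k(z_1)+\iint T_2(z_2,z_1,z)\,dD_k(z_2)\,dD_k(z_1)+R_k(z). \tag{2·2}
$$

*Condition 1.* The functions $T_0,T_1,T_2$ have finite second moments when evaluated at observations, distinct or not, and

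$$
\|R_k(Z)\|=o(k^{-1}),\qquad \|D_kR_k\|=o(k^{-3/2}).
$$

Without changing (2·2), we centre $T_j$ under $F$ in each of $z_1,\ldots,z_j$. Let $h_j$ be $T_j$ centred in $z$ as well, and let $\rho_2(z_2,z_1)=\int T_2(z_2,z_1,z)\,dF(z)$. Burman's constants are then

$$
c_0=E\rho_2(Z,Z),\qquad \gamma_0=Eh_0(Z)^2,
$$

$$
\gamma_1=\tfrac12E\{h_1(Z,Z')+h_1(Z',Z)\}^2,\qquad \gamma_2=E\{h_0(Z)h_2(Z',Z',Z)\}.
$$

The next condition serves for ordinary cross-validation and involves no higher derivative. It is Taylor's formula at $F_n$, with the second derivative replaced by its value at $F$.

*Condition 2.* The functional $\rho$ has a derivative $\rho_1(\cdot,F_n)$ at $F_n$ and, with $\Delta=F_{n-1}-F_n$,

$$
\Big\|\rho(F_{n-1})-\rho(F_n)-\Delta\rho_1(\cdot,F_n)-\iint\rho_2\,d\Delta\,d\Delta\Big\|=o(n^{-2}).
$$

Finally let $W_S=|S|\,D_ST(F_S)$, and let $u_k=E(W_S)$ for $|S|=k$. Thus $-u_k/k$ is the mean optimism, that is the mean excess of prediction error over training error.

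*Condition 3.* For some constants $u$ and $c_1$, $\;u_k=u-c_1/k+o(k^{-1})$.

This replaces the expansion that Burman assumes in order to define $c_1$. It is used only for the biases of the corrected estimates, and Proposition 6·3 derives it from a third derivative.

## 3. Bias and stability of the estimates

Let $\xi=\hat s^*-s_n$. By definition,

$$
\xi=\sum p_\alpha\big[D_{A_\alpha}T(F_{B_\alpha})+D_n\{T(F_n)-T(F_{B_\alpha})\}\big]. \tag{3·1}
$$

Substituting $nD_n=m_\alpha D_{A_\alpha}+n_\alpha D_{B_\alpha}$ in the last term gives the identity mentioned in § 1:

$$
n\xi=\sum p_\alpha\{n_\alpha D_{A_\alpha}T(F_{B_\alpha})+W_N-W_{B_\alpha}\}. \tag{3·2}
$$

Given the learning data, $D_{A_\alpha}T(F_{B_\alpha})$ has mean zero. Hence, with $r_k=E\rho(F_k)$,

$$
E(\hat s-s_n)=\sum p_\alpha(r_{n_\alpha}-r_n),\qquad 
E(\hat s^*-s_n)=n^{-1}\sum p_\alpha(u_n-u_{n_\alpha}). \tag{3·3}
$$

The in-sample terms enter (3·2) only as a difference of one statistic at two sample sizes, so the limit $u$ drops out of the bias. The same cancellation occurs in the covariance calculation (A·3) below. It explains why the coefficient of $\gamma_2$ in the variance is free of $v$ and $t$.

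## 4. Some examples

*Example 1: Linear regression.* Let $Z=(X,Y)$ be nonsingular bivariate normal with residual variance $\sigma^2$, and let $T(z,G)$ be the squared error of the least-squares line. Then $T(z,G)=\tau(G\psi)^{\mathrm T}\psi(z)$, where $\psi$ lists the monomials of degree at most two. The function $\tau$ is rational, with denominator a power of $\mathrm{var}_G(X)$.

This variance is concave in $G$. At $F_k$ it is proportional to $\chi^2_{k-1}/k$, so each of its inverse moments is bounded for large $k$. In every $L^q$ we have $D_k\psi=O(k^{-1/2})$ and $\Delta\psi=O(n^{-1})$. By Taylor's theorem and Hölder's inequality, the norms in Conditions 1 and 2 are therefore $O(k^{-3/2})$, $O(k^{-2})$ and $O(n^{-5/2})$.

The mean training error is $\sigma^2(k-2)/k$, and

$$
r_k=\frac{\sigma^2(k+1)(k-2)}{k(k-3)},\qquad u_k=-4\sigma^2-\frac{4\sigma^2}{k-3}.
$$

So Condition 3 holds, with $c_0=2\sigma^2$ and $c_1=4\sigma^2$ as reported by Burman. For standardized $X$ and residuals $\varepsilon$ we have $h_1(z_1,z)=-2\varepsilon_1\varepsilon(1+x_1x)$, so that $\gamma_1=16\sigma^4$. Since $\gamma_1>0$, the printed form of Theorem 6·2(d) fails here. For $v=4$ and $t=2$ it has coefficient $2/3$, whereas we shall obtain $7/6$.

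*Example 2: The constant $c_1$.* Let $\mu(G)$ be the mean of $G$, and let $F$ have bounded support and mean zero. Take $T(z,G)=z\mu(G)^j$, where $j$ is 2 or 3. Then $u_k=kE\mu(F_k)^{j+1}$. By (3·3) the constant in the bias is $c_1=-EZ^3$ for $j=2$ and $c_1=-3(EZ^2)^2$ for $j=3$.

Burman instead defines $c_1n^{-2}$ as the leading term of

$$
-E\iint\{T_1(z_1,z,F_n)-T_1(z_1,z,F)\}\,dD_n(z_1)\,dD_n(z),
$$

where $T_1(\cdot,\cdot,G)$ is the derivative at $G$. Here this equals $-jE\mu(F_n)^{j+1}$, which gives $j$ times the correct constant.

*Example 3: Differentiability is not enough.* Let $F=N(0,1)$. The loss $\exp\{\mu(G)^4\}$ has derivatives of all orders, but $E(s_n)=\infty$.

The loss $z\,\mathrm{sgn}\{\mu(G)\}|\mu(G)|^{5/2}$ is twice continuously differentiable and satisfies Conditions 1 and 2, with $T_1=T_2=0$ and $\rho=0$. However, $u_k$ is a positive multiple of $k^{-3/4}$. By (3·3) the bias of $\mathrm{CV}^*_{nv}$ has exact order $n^{-7/4}$ for fixed $v$. Thus Condition 3 cannot be omitted.

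## 5. Conclusions

The amendments leave Burman's comparisons intact. Under Condition 1, the error variance of corrected learning-testing exceeds that of corrected v-fold cross-validation at first order, by $n_0\gamma_0/(m_0vn)$.

Under Conditions 1 and 2, the error variance of $\mathrm{RCV}^*_{nvt}$ exceeds that of ordinary cross-validation by $\gamma_1/\{t(v-1)n^2\}+o(n^{-2})$. The same leading expression occurs in § 3 of the source, which suggests that the printed coefficient is a slip. Since $t(v-1)\leq vt-1$, one corrected $vt$-fold run, when $vt\leq n$, is at least as stable to this order as $t$ runs with $v$ folds.

## 6. Some technical results

All order terms refer to $n\to\infty$ and are uniform in $v$, $t$ and $m_0$, subject to $n_0\geq\delta n$. Moments are taken over both the data and the design.

**Theorem 6·1.** *Under Condition 1,*

(a) $E(\mathrm{CV}_{nv}-s_n)=(v-1)^{-1}c_0/n+o(n^{-1})$,

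(b) $E(\mathrm{LT}_{nv}-s_n)=(m_0/n_0)c_0/n+o(n^{-1})$.

*If Condition 2 also holds, both biases equal $\kappa\{c_0+o(1)\}/n$, and in particular $E(\mathrm{CV}_{nn}-s_n)=\{c_0+o(1)\}/n^2$. Under Conditions 1 and 3,*

(c) $E(\mathrm{CV}^*_{nv}-s_n)=(v-1)^{-1}c_1/n^2+o(n^{-2})$,

(d) $E(\mathrm{LT}^*_{nv}-s_n)=(m_0/n_0)c_1/n^2+o(n^{-2})$,

(e) $E(\mathrm{RCV}^*_{nvt}-s_n)=(v-1)^{-1}c_1/n^2+o(n^{-2})$.

*If the remainder in Condition 3 is $O(k^{-2})$, these three remainders are $O(n^{-3})$. If it is $ck^{-2}+o(k^{-2})$ for a constant $c$, the three biases equal $\kappa\{c_1+o(1)\}/n^2$.*

**Theorem 6·2.** *Under Condition 1, and for* (c) *also Condition 2,*

(a) $\mathrm{var}(\mathrm{CV}^*_{nv}-s_n)=\gamma_0/n+v(v-1)^{-1}\gamma_1/n^2+2\gamma_2/n^2+o(n^{-2})$,

(b) $\mathrm{var}(\mathrm{LT}^*_{nv}-s_n)=\{1+n_0/(m_0v)\}\{\gamma_0/n+O(n^{-2})\}$,

(c) $\mathrm{var}(\mathrm{CV}_{nn}-s_n)=\gamma_0/n+\gamma_1/n^2+2\gamma_2/n^2+o(n^{-2})$,

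(d) $\mathrm{var}(\mathrm{RCV}^*_{nvt}-s_n)=\gamma_0/n+\{1+t^{-1}(v-1)^{-1}\}\gamma_1/n^2+2\gamma_2/n^2+o(n^{-2})$.

**Proposition 6·3.** *Assume Condition 1, and suppose that*

$$
R_k(z)=\iiint T_3(z_3,z_2,z_1,z)\,dD_k(z_3)\,dD_k(z_2)\,dD_k(z_1)+Q_k(z),\qquad E(D_kQ_k)=o(k^{-2}).
$$

*Here $T_3$ is symmetric in its first three arguments and integrable when evaluated at observations, distinct or not. Let $h_3$ be $T_3$ centred in every argument. Then Condition 3 holds with*

$$
c_1=-Eh_2(Z,Z,Z)-3Eh_3(Z',Z',Z,Z).
$$

## Appendix

### *Proofs of theorems*

We repeatedly use the following fact. A product of functions, each centred in every argument and evaluated at observations, has mean zero if some observation occurs in it exactly once. The lemma is a weighted form of the usual moment bound for von Mises statistics (Serfling, 1980, Ch. 6).

**Lemma A·1.** *Let $h$ be centred in each of its $d$ arguments, with finite second moments when evaluated at observations, distinct or not. If the constants $w$ satisfy $|w(i_1,\ldots,i_d)|\leq b_1(i_1)\cdots b_d(i_d)$ with $b_l\geq0$, then*

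$$
\Big\|\sum w(i_1,\ldots,i_d)h(Z_{i_1},\ldots,Z_{i_d})\Big\|\leq C\prod_{l=1}^d\Big\{\sum_i b_l(i)^2\Big\}^{1/2},
$$

*where $C$ depends only on $h$ and $F$.*

*Proof.* Expand the square, and classify the terms by the partition of the $2d$ positions into blocks of equal indices. There are finitely many partitions, and only those with no singleton contribute. For a block of size at least two, the product of its $b$'s, summed over the common index, is at most the product of their Euclidean norms, by the Cauchy–Schwarz inequality. ∎

We also need the cancellation underlying the jackknife (Quenouille, 1956). Let $F_{(i)}$ be the empirical distribution without $Z_i$, and put

$$
\Delta_i=F_{(i)}-F_n,\qquad K=n^{-1}\sum_iT(F_{(i)})-T(F_n).
$$

Then $\sum\Delta_i=0$, and the squares of the weights that $\Delta_i$ gives to the $n$ observations sum to $1/\{n(n-1)\}$. Averaging Condition 2 over the omitted observation removes the linear term. Hence $FK$ differs from $n^{-1}\sum_i\iint\rho_2\,d\Delta_i\,d\Delta_i$ by $o(n^{-2})$ in $L^2$. Taking the mean, and applying Lemma A·1, we obtain under Conditions 1 and 2

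$$
r_{n-1}-r_n=E(FK)=\{c_0+o(1)\}\{(n-1)^{-1}-n^{-1}\},\qquad \|FK\|=O(n^{-2}). \tag{A·1}
$$

### *Proof of Theorem 6·1*

By (2·2), $r_k=\rho(F)+c_0/k+o(k^{-1})$. Insert this and Condition 3 in (3·3). The two biases become $\kappa c_0/n+o(n^{-1})$ and $\kappa c_1/n^2+o(n^{-2})$, and (2·1) gives (a)–(e).

Under Condition 2, summing (A·1) over the sample sizes $n_\alpha+1,\ldots,n$ gives $r_{n_\alpha}-r_n=\{c_0+o(1)\}(n_\alpha^{-1}-n^{-1})$, which is the sharper form of (a) and (b). The last two assertions follow by inserting the sharper expansions of $u_k$ in (3·3), using $n_\alpha^{-1}-n^{-1}\geq n^{-2}$ for the second. ∎

### *Proof of Proposition 6·3*

The terms of degree $j=0,\ldots,3$ contribute $k^{-j}\sum Eh_j(Z_{i_j},\ldots,Z_{i_1},Z_i)$ to $u_k$. Retaining the index patterns with no singleton gives

$$
u_k=Eh_1(Z,Z)+k^{-1}Eh_2(Z,Z,Z)+3(k-1)k^{-2}Eh_3(Z',Z',Z,Z)+o(k^{-1}).\qquad∎
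$$

### *Proof of Theorem 6·2*

In Steps 1 and 2 the design is held fixed, and all bounds are uniform in it. The total test weight of observation $i$, called its validation weight by O'Connell & Speiser (2026), is

$$
a_i=\sum_\alpha p_\alpha m_\alpha^{-1}1(i\in A_\alpha).
$$

Put $a(S)=\sum_{i\in S}a_i$ and $\lambda=\sum a_i^2$. Then $a(N)=1$, so that $\lambda\geq n^{-1}$. For v-fold cross-validation, repeated or not, $a_i=\lambda=n^{-1}$.

*Step 1: Orders of magnitude.* Since $\xi$ is linear in $T$, the four terms of (2·2) give $\xi=\xi_0+\xi_1+\xi_2+\xi_R$. The first is $\xi_0=\sum a_ih_0(Z_i)$, with mean zero and variance $\gamma_0\lambda$.

By (3·1), $\xi_j$ is a sum of terms $h_j(Z_{i_j},\ldots,Z_{i_1},Z_i)$ with weights at most $(a_i+n^{-1})(\delta n)^{-j}$ in modulus, so Lemma A·1 applies. For $\xi_R$ use (3·2) and the triangle inequality. The three terms for split $\alpha$, divided by $n$, have norms at most $\|R_{n_\alpha}(Z)\|$, $\|D_nR_n\|$ and $\|D_{n_\alpha}R_{n_\alpha}\|$. Thus

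$$
\|\xi_j\|=O(\lambda^{1/2}n^{-j/2})\quad(j=1,2),\qquad \|\xi_R\|=o(n^{-1}). \tag{A·2}
$$

*Step 2: The covariance.* Let $\eta=\xi-\xi_0$. It satisfies (3·2) with $T$ replaced by $\tilde T=T-T_0$ and $W_S$ by $\tilde W_S=|S|D_S\tilde T(F_S)$. Define

$$
g_k=E\{h_0(Z)\tilde T(Z,F_k)\},\qquad \phi_k=k^2E[(D_kT_0)\{D_k\tilde T(F_k)\}].
$$

Consider a split $(A,B)$ with sizes $(m,k)$. Conditioning on the learning data shows that $E\{h_0(Z_i)D_A\tilde T(F_B)\}$ is $g_k/m$ for $i\in A$ and zero otherwise. By symmetry and independence, $E\{h_0(Z_i)\tilde W_S\}$ is $\phi_{|S|}/|S|$ for $i\in S$ and zero otherwise. Multiplying (3·2) by $\xi_0$ therefore gives, exactly,

$$
nE(\xi_0\eta)=\sum p_\alpha\Big\{\frac{a(A_\alpha)}{m_\alpha}\,n_\alpha g_{n_\alpha}+\frac{\phi_n}{n}-\frac{a(B_\alpha)}{n_\alpha}\,\phi_{n_\alpha}\Big\}. \tag{A·3}
$$

By (2·2), $kg_k=\gamma_2+kE\{h_0(Z)R_k(Z)\}\to\gamma_2$. Also

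$$
\phi_k=k^{-1}\sum E\{h_0(Z_l)h_1(Z_j,Z_i)\}+k^{-2}\sum E\{h_0(Z_l)h_2(Z_{j'},Z_j,Z_i)\}+k^2E\{(D_kT_0)(D_kR_k)\}.
$$

On dropping the patterns with a singleton, the first sum is a constant times $k$ and the second is a linear combination of $k$ and $k(k-1)$. The last term is $o(1)$ by the Cauchy–Schwarz inequality and Condition 1. So $\phi_k$ converges, and the value of its limit is not needed.

Since $\sum p_\alpha a(A_\alpha)/m_\alpha=\lambda$, (A·3) shows that $E(\xi_0\eta)=O(\lambda/n)$ for every design. When all $a_i=n^{-1}$ it gives more:

$$
n^2E(\xi_0\eta)=\sum p_\alpha(n_\alpha g_{n_\alpha}+\phi_n-\phi_{n_\alpha})=\gamma_2+o(1). \tag{A·4}
$$

Now let the design be random. As $\xi_0$ has mean zero for every design,

$$
\mathrm{var}(\xi)=\gamma_0E(\lambda)+2E(\xi_0\eta)+\mathrm{var}(\eta). \tag{A·5}
$$

*Step 3: Part* (b). By (A·2) and Step 2, the last two terms of (A·5) are $O\{E(\lambda)/n\}$. Two independent test sets share $m_0^2/n$ points on average, so

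$$
E(\lambda)=\frac{\sum_{\alpha,\beta}E|A_\alpha\cap A_\beta|}{v^2m_0^2}=\frac1{vm_0}+\frac{v-1}{vn}=\frac1n\Big(1+\frac{n_0}{m_0v}\Big).
$$

This proves (b).

*Step 4: Parts* (a) *and* (d). In view of (A·4) and (A·5), only $\mathrm{var}(\eta)$ remains. Put $\theta=(v-1)/v\geq\frac12$. For a single partition, (3·1) shows that the weight of $h_1(Z_j,Z_i)$ in $\xi_1$ is

$$
\sum_\alpha\frac{1(i\in A_\alpha,\,j\in B_\alpha)}{n\,n_\alpha}+\frac1n\Big\{\frac1n-\sum_\alpha\frac{p_\alpha1(j\in B_\alpha)}{n_\alpha}\Big\}.
$$

Here $n_\alpha=\theta n+O(1)$ and $\sum_\alpha p_\alpha1(j\in B_\alpha)=\theta+O(n^{-1})$. So, apart from an error $O(n^{-3})$, the weight is $(\theta n^2)^{-1}$ if $i$ and $j$ are in different groups and zero otherwise.

Average over the $t$ partitions, and let $\omega_{ij}$ be the proportion of them that separate $i$ from $j$. By Lemma A·1 the errors in the weights contribute $O(n^{-2})$ in $L^2$. With (A·2) this gives $\|\eta-U\|=o(n^{-1})$, where

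$$
U=\frac1{\theta n^2}\sum_{i<j}\omega_{ij}\{h_1(Z_i,Z_j)+h_1(Z_j,Z_i)\}.
$$

Given the design, the terms of $U$ have mean zero and are uncorrelated. Moreover $t\omega_{12}$ is binomial, with index $t$ and probability $\sum_{\alpha=1}^v m_\alpha n_\alpha/\{n(n-1)\}=\theta+O(n^{-1})$. Hence

$$
E(U^2)=\frac{n(n-1)\gamma_1}{\theta^2n^4}\Big\{\theta^2+\frac{\theta(1-\theta)}t+O(n^{-1})\Big\}
=\Big\{1+\frac1{t(v-1)}\Big\}\frac{\gamma_1}{n^2}+O(n^{-3}).
$$

Since $\mathrm{var}(\eta)=E(U^2)+o(n^{-2})$, (A·5) proves (d). Part (a) is the case $t=1$.

*Step 5: Part* (c). We have $\mathrm{CV}_{nn}-\mathrm{CV}^*_{nn}=FK+D_nK$, and $\|FK\|=O(n^{-2})$ by (A·1). Insert (2·2) in $D_nK$. Because $\sum\Delta_i=0$, the terms $T_0$ and $T_1$ contribute nothing, while $T_2$ contributes

$$
n^{-1}\sum_i\iiint T_2(z_2,z_1,z)\,d\Delta_i(z_2)\,d\Delta_i(z_1)\,dD_n(z).
$$

This is $O(n^{-5/2})$ in $L^2$ by Lemma A·1. By Condition 1, the remainders contribute at most

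$$
\|D_nR_n\|+\|D_{n-1}R_{n-1}\|+n^{-1}\|R_{n-1}(Z)\|=o(n^{-3/2}).
$$

Thus $\|\mathrm{CV}_{nn}-\mathrm{CV}^*_{nn}\|=o(n^{-3/2})$. By (a), $\mathrm{CV}^*_{nn}-s_n$ has standard deviation $O(n^{-1/2})$, so the two error variances differ by $o(n^{-2})$. Taking $v=n$ in (a) gives (c). ∎
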